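# The critical regularization parameter of the fraction function penalty: sharp bounds and a conditional square-root barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Peng, Li, Zhang and Yu showed that low-rank recovery with the fraction function penalty has only the zero solution once the regularization parameter exceeds an explicit constant. We study how far this constant can be lowered. For general linear measurements we find the best bound that depends only on the norms they use.

For $n\times n$ matrix completion with Bernoulli sampling at a fixed ratio, we determine the critical parameter, with high probability, within a factor $O(\log^3 n)$ for all data simultaneously. The formula is asymptotically exact when the row and column norms of the observed matrix are $o(\log^{-3/2}n)$ times its spectral norm.

We also give a polynomial-time upper bound that is valid for every sampling set and loses only $O(\sqrt n)$ on such random sets. Examples show that its error term has the right order. Under the planted clique conjecture, no polynomial-time upper bound valid for every sampling set reduces the loss to $n^{1/2-\delta}$, for any $\delta>0$.

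## 1 Introduction

The recovery of a low-rank matrix from linear measurements is usually treated by replacing the rank with a more manageable penalty, most often the nuclear norm [2,3]. Following work on sparse vectors [4], Cui et al. [1] proposed the problem

$$(\mathrm{RTrARMP})\qquad \min_{X\in\mathbb R^{m\times n}}\ C_\lambda(X)=\|\mathcal A(X)-b\|_2^2+\lambda P(X),$$

where $m\le n$, $\lambda>0$, $a>0$ and

$$P(X)=\sum_{i=1}^m\rho_a(\sigma_i(X)),\qquad \rho_a(t)=\frac{at}{1+at}.$$

They solve it by an iterative singular value thresholding algorithm (ISVTA). They also prove [1, Theorem 6] that the optimal solution vanishes for $\lambda>\bar\lambda$, where

$$\bar\lambda=\|b\|_2^2+\frac{\gamma+\sqrt{\gamma^2+2a\|b\|_2^2\gamma}}{a},\qquad \gamma=\|\mathcal A^*(b)\|_F. \tag{1}$$

(The square on $\gamma$ is missing in their statement, but their inequality (41) requires it.)

To identify the best possible constant, write

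$$\Gamma(X)=2\langle\mathcal A^*(b),X\rangle-\|\mathcal A(X)\|_2^2,\qquad \lambda_*=\sup_{X\ne0}\frac{\Gamma(X)}{P(X)}. \tag{2}$$

Since $C_\lambda(X)-C_\lambda(0)=\lambda P(X)-\Gamma(X)$, zero is the unique optimal solution for $\lambda>\lambda_*$ and is not optimal for $\lambda<\lambda_*$. We call $\lambda_*$ the *critical parameter*.

For the nuclear norm, convexity shows that the critical parameter is $2g$, where $g$ is the spectral norm of $\mathcal A^*(b)$. For a non-convex spectral penalty and a fully observed matrix, the question reduces to a scalar one; see [5] for a recent threshold of this kind. With missing entries, the supremum in (2) includes matrices of every rank whose unobserved entries are arbitrarily large, and the bounded penalty does little to restrain them. Restricted strong convexity for matrices that are not spiky [6] does not cover these competitors.

Our answers use the function

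$$\Phi(E,g)=\begin{cases}2g/a,& g\ge 2aE,\\[2pt] \dfrac{(E+g/(2a))^2}{E},& g<2aE.\end{cases} \tag{3}$$

Theorem 1 replaces $\bar\lambda$ by $\Phi(\|b\|_2^2,g)$ and shows that this value is attained. For matrix completion with Bernoulli sampling at a fixed ratio $p$, Theorem 3 shows that $\|b\|_2^2$ should be replaced by $g^2/p$. The resulting formula is asymptotically exact if all rows and columns of the observed matrix have norm $o(g/\log^{3/2}n)$, and it is correct within $O(\log^3n)$ otherwise.

Theorems 2, 4 and 5 determine how much of this improvement can be certified for a given sampling set. For the $n\times n$ identity matrix and fixed $a>0$, $p\in(0,1)$, the following holds with probability tending to one.

| Quantity | Size |
|---|---|
| The constant $\bar\lambda$ of [1] | $\Theta(n)$ |
| Our polynomial-time bound, valid for every sampling set | $O(\sqrt n)$ |
| Any such bound, under the planted clique conjecture | at least $n^{1/2-\delta}$ |
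| The critical parameter $\lambda_*$ | between $c\log n$ and $C\log^3n$ |

For this data, the closest earlier results are the lower bounds of order $n/\log n$ on the minrank of a random graph [7,8]. They concern exact completions, whereas $\lambda_*$ also depends on approximate fits. Hardness results for fitting a matrix of prescribed rank appear in [9,10]. We are not aware of earlier results on the value or the certification of $\lambda_*$ under random sampling.

Several ideas in the proofs come from elsewhere. We use the row reweighting theorem of Cohen et al. [11]. Rescaling before applying a spectral estimate goes back to Forster [12], and Kelner et al. [13] avoid incoherence assumptions by setting aside a few rows and columns. The spectral estimate (6) is of the type used in [14,15]. Our random sampling argument combines counting by random projection, as in [16], with the level-set method of [17,18]. Planted clique was used as an obstacle to certifying restricted isometries in [19,20].

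Section 2 treats general measurements, and Section 3 treats matrix completion. Section 4 contains the lower bounds. Section 5 applies the results to random low-rank matrices and to ISVTA, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the spectral norm, $n\ge2$, and $c,C$ are positive constants, absolute unless stated otherwise. If $g=0$ then $\lambda_*\le0$, so we assume $g>0$.

## 2 Optimal closed-form bound for RTrARMP

We first record the properties of $\Phi$ that will be needed.

**Lemma 1.** *For $E,g>0$,*

$$\Phi(E,g)=\sup_{\sigma>0}\frac{2g\sigma-g^2\sigma^2/E}{\rho_a(\sigma)}. \tag{4}$$

*The function $\Phi$ is nondecreasing in each argument, and*

$$\max\{E+g/a,\ 2g/a\}\le\Phi(E,g)\le E+2g/a,\qquad \Phi(\kappa E,g)\le\kappa\,\Phi(E,g)\quad(\kappa\ge1).$$

*Proof.* With $t=g\sigma$, the quotient in (4) is the concave quadratic $(2-t/E)(t+g/a)$. Its vertex is $t=E-g/(2a)$, which gives (3). The supremum may be restricted to $0<t\le2E$, and monotonicity follows. The lower bounds come from $t=E$ and $t\to0$. The upper bound follows from $2t-t^2/E\le E$. For the last inequality, substitute $t=\kappa t'$. ∎

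**Theorem 1.** *Let $g=\|\mathcal A^*(b)\|$.*

*(1) Every instance satisfies $\lambda_*\le\Phi(\|b\|_2^2,g)<\bar\lambda$.*

*(2) For all $m,n$ and $E,g>0$, there is an instance with $\|b\|_2^2=E$, $\|\mathcal A^*(b)\|=\|\mathcal A^*(b)\|_F=g$ and $\lambda_*=\Phi(E,g)$.*

*Proof.* (1) Suppose $\Gamma(X)>0$ and put $t=\langle b,\mathcal A(X)\rangle>0$. Then

$$\|\mathcal A(X)\|_2^2\ge t^2/\|b\|_2^2,\qquad t\le g\|X\|_*.$$

Since $\rho_a$ is increasing and subadditive, $P(X)\ge\rho_a(\|X\|_*)\ge\rho_a(t/g)$. Now use (4) with $\sigma=t/g$. Finally,

$$\Phi(\|b\|_2^2,g)\le\|b\|_2^2+2\gamma/a<\bar\lambda.$$

(2) Take the single measurement $\mathcal A(X)=gX_{11}/\sqrt E$ and $b=\sqrt E$. For $X=\sigma e_1e_1^T$, the quotient in (2) equals the quotient in (4). ∎

Equality also occurs in matrix completion. Let $J$ be the $n\times n$ all-ones matrix and observe only its diagonal. Then $\|b\|_2^2=n$ and $g=1$, and the matrices $X=\sigma J/n$ give $\lambda_*=\Phi(n,1)$. A smaller bound must therefore use further information, such as the shape of the sampling set.

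## 3 Critical parameter for matrix completion

Let $\Omega\subseteq[m]\times[n]$ be the sampling set, or *mask*, and let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero. For an arbitrary matrix $M$, put $B=\mathcal P_\Omega M$. Then

$$\Gamma(X)=2\langle B,X\rangle-\|\mathcal P_\Omega X\|_F^2,\qquad g=\|B\|.$$

Let $\nu$ be the largest Euclidean norm of a row or column of $B$, so that $\nu\le g$. For $p\in(0,1]$, write

$$\Phi_p=\Phi(g^2/p,\,g).$$

**Definition 1.** The *coherence* $\operatorname{coh}(Z)$ is the largest diagonal entry of the orthogonal projectors onto the column space and the row space of $Z$. A mask is *$(p,\ell,\varepsilon)$-isometric* if

$$\big|\|\mathcal P_\Omega Z\|_F^2-p\|Z\|_F^2\big|\le\varepsilon p\|Z\|_F^2\quad\text{whenever }\operatorname{coh}(Z)\le\ell.$$

The following result lets us apply this property to matrices of arbitrary coherence.

**Lemma 2** ([11, Theorem 2])**.** *Let $U$ be a real matrix with $s$ columns and let $\ell>0$. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $s/\ell$ of whose diagonal entries differ from $1$, such that the orthogonal projector onto the column space of $WU$ has all diagonal entries at most $\ell$.*

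**Lemma 3.** *Let $\Omega$ be $(p,\ell,\varepsilon)$-isometric with $0<\varepsilon\le1/2$. Then, for every $M$ with $B\neq0$ and every $a>0$,*

$$\left|\frac{\lambda_*}{\Phi_p}-1\right|\le6\varepsilon+\frac{8\nu^2}{\varepsilon^2\ell g^2}.$$

*Proof.* Put $q=(1-\varepsilon)p$. By Lemma 1, $\Phi_q\le(1+2\varepsilon)\Phi_p$.

*Step 1: a bound involving the rank.* We claim that every $X$ satisfies

$$\Gamma(X)\le\Phi_qP(X)+\frac{2\nu^2}{\ell}\operatorname{rank}(X). \tag{5}$$

Let $X=U\Sigma V^T$ be a compact singular value decomposition of rank $s$. Apply Lemma 2 to $U$ and $V$, obtaining $W$ and $W'$. Put $Z=WXW'$ and $Y=X-Z$.

The column and row spaces of $Z$ lie in the column spaces of $WU$ and $W'V$, so $\operatorname{coh}(Z)\le\ell$. Since $W$ and $W'$ are contractions, $\sigma_i(Z)\le\sigma_i(X)$. Hence (4) gives

$$\Gamma(Z)\le\sum_i\big(2g\sigma_i(Z)-q\sigma_i(Z)^2\big)\le\Phi_qP(Z)\le\Phi_qP(X).$$

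The matrix $Y$ is supported on a union of at most $2s/\ell$ rows and columns. Since $2B_{ij}Y_{ij}-Y_{ij}^2\le B_{ij}^2$, we get $\Gamma(Y)\le2s\nu^2/\ell$. Finally, $Z_{ij}Y_{ij}\ge0$ for all $i,j$, so $\Gamma(X)\le\Gamma(Z)+\Gamma(Y)$. This proves (5).

*Step 2: small singular values.* Split the singular value decomposition as $X=X_1+X_2$, where $X_1$ contains the singular values larger than $\varepsilon^2g$. Then $P(X)=P(X_1)+P(X_2)$. The inequality $\|x+y\|_2^2\ge(1-\varepsilon)\|x\|_2^2-\varepsilon^{-1}\|y\|_2^2$ gives

$$\Gamma(X)\le\frac{\Gamma((1-\varepsilon)X_1)}{1-\varepsilon}+2g\|X_2\|_*+\frac{\|X_2\|_F^2}{\varepsilon}.$$

Since $\Phi_q\ge g^2+g/a$,

$$\operatorname{rank}(X_1)\le\frac{P(X_1)}{\rho_a(\varepsilon^2g)}=\Big(1+\frac1{a\varepsilon^2g}\Big)P(X_1)\le\frac{\Phi_q}{\varepsilon^2g^2}P(X_1).$$

Set $\omega=2\nu^2/(\varepsilon^2\ell g^2)$. By (5), the term involving $X_1$ is at most $(1+2\varepsilon)(1+\omega)\Phi_qP(X_1)$.

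For $0<\sigma\le\varepsilon^2g$ we have

$$\frac{2g\sigma+\sigma^2/\varepsilon}{\rho_a(\sigma)}\le\Big(1+\frac\varepsilon2\Big)\Big(2\varepsilon^2g^2+\frac{2g}a\Big)\le\Big(1+\frac\varepsilon2\Big)(1+2\varepsilon^2)\Phi_q\le(1+2\varepsilon)\Phi_q.$$

So the terms involving $X_2$ total at most $(1+2\varepsilon)\Phi_qP(X_2)$. Therefore

$$\lambda_*\le(1+2\varepsilon)^2(1+\omega)\Phi_p\le(1+6\varepsilon+4\omega)\Phi_p.$$

*Step 3: the lower bound.* If $\nu^2>\ell g^2$, the asserted error exceeds $1$, and the lower bound follows from $\lambda_*\ge0$. Otherwise let $u,v$ be leading unit singular vectors of $B$. From $gu=Bv$ and $gv=B^Tu$ we obtain $\operatorname{coh}(uv^T)\le\nu^2/g^2\le\ell$. Thus

$$\Gamma(\sigma uv^T)\ge2g\sigma-(1+\varepsilon)p\sigma^2.$$

Lemma 1 now gives $\lambda_*\ge\Phi_p/(1+\varepsilon)\ge(1-\varepsilon)\Phi_p$. ∎

### 3.1 Arbitrary masks

Let $\mathbf 1_\Omega$ be the indicator matrix of $\Omega$, and let $J$ be the all-ones matrix of the same size.

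**Theorem 2.** *Let $\Omega$ be any mask, let $p\in(0,1]$ and $\varepsilon\in(0,1/2]$, and let $h>0$ satisfy $\|\mathbf 1_\Omega-pJ\|\le h$. For every $M$ with $B\ne0$ and every $a>0$,*

$$\left|\frac{\lambda_*}{\Phi_p}-1\right|\le6\varepsilon+\frac{8h}{\varepsilon^3p}\cdot\frac{\nu^2}{g^2}.$$

*Proof.* Put $H=\mathbf 1_\Omega-pJ$. Let $Z=\sum_k\sigma_ku^k(v^k)^T$ be a compact singular value decomposition with $\operatorname{coh}(Z)\le\ell$. Writing $\circ$ for the entrywise product, we have

$$\|\mathcal P_\Omega Z\|_F^2-p\|Z\|_F^2=\sum_{k,l}\sigma_k\sigma_l\,(u^k\circ u^l)^TH(v^k\circ v^l).$$

For each $k$,

$$\sum_l\|u^k\circ u^l\|_2^2=\sum_i(u^k_i)^2\sum_l(u^l_i)^2\le\ell,$$

and the same holds for the vectors $v^k$. By the Cauchy–Schwarz inequality,

$$\big|\|\mathcal P_\Omega Z\|_F^2-p\|Z\|_F^2\big|\le h\Big(\sum_{k,l}\sigma_k^2\|u^k\circ u^l\|_2^2\Big)^{1/2}\Big(\sum_{k,l}\sigma_l^2\|v^k\circ v^l\|_2^2\Big)^{1/2}\le h\ell\|Z\|_F^2. \tag{6}$$

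Apply Lemma 3 with $\ell=\varepsilon p/h$. ∎

For leading singular vectors $u,v$ of $B$, we always have $\Gamma(\sigma uv^T)\ge2g\sigma-\sigma^2$. Hence $\lambda_*\ge\Phi(g^2,g)\ge p\Phi_p$. Taking $\varepsilon=1/2$ in Theorem 2 gives, for every mask,

$$p\,\Phi_p\le\lambda_*\le\Big(4+\frac{64h}p\Big)\Phi_p. \tag{7}$$

Evaluating the right side requires only two spectral norms.

A *Bernoulli($p$) mask* contains each entry independently with probability $p$. For such a mask one can take $h=C\sqrt n$ with probability tending to one [21, Section 4.4]. For fixed $p$, the upper bound in (7) is then within a factor $O(\sqrt n)$ of $\lambda_*$, whatever the data.

### 3.2 Random masks

Random masks are isometric at a much larger coherence than (6) shows. The reason is the following covering estimate, which does not depend on the rank.

**Lemma 4.** *Let $n^{-4}\le\delta\le\sqrt\ell\le1$. There is a set $\mathcal N$ of $m\times n$ matrices with*

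$$\log|\mathcal N|\le C\ell\delta^{-2}\log^2n$$

*such that every $Z$ with $\|Z\|_F=1$ and $\operatorname{coh}(Z)\le\ell$ is within $\delta$, in every entry, of some member of $\mathcal N$.*

*Proof.* Let $Z=U\Sigma V^T$ be a compact singular value decomposition of rank $s$, and let $u_i,v_j\in\mathbb R^s$ be the rows of $U$ and $V$. The row and column norms of $Z$ are $\alpha_i=\|\Sigma u_i\|_2$ and $\beta_j=\|\Sigma v_j\|_2$. They satisfy $\sum\alpha_i^2=\sum\beta_j^2=1$. Moreover,

$$Z_{ij}=\langle u_i,\Sigma v_j\rangle=\langle\Sigma u_i,v_j\rangle,\qquad |Z_{ij}|\le\sqrt\ell\,\min\{\alpha_i,\beta_j\}. \tag{8}$$

Call row $i$ *active* if $\sqrt\ell\,\alpha_i>\delta$, and column $j$ *active* if $\sqrt\ell\,\beta_j>\delta$. An entry in an inactive row or column is approximated by zero. For active rows and columns, put

$$d_i=\lceil C_0\ell\alpha_i^2\delta^{-2}\log n\rceil,\qquad d'_j=\lceil C_0\ell\beta_j^2\delta^{-2}\log n\rceil.$$

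These integers total at most $C\ell\delta^{-2}\log n$.

Let $x_1,x_2,\dots$ be independent uniform vectors in $\{\pm1\}^s$. For an active row $i$ and an active column $j$, estimate $Z_{ij}$ by

$$\frac1{d'_j}\sum_{t\le d'_j}\langle x_t,u_i\rangle\langle x_t,\Sigma v_j\rangle\quad\text{if }d'_j\le d_i,\qquad \frac1{d_i}\sum_{t\le d_i}\langle x_t,\Sigma u_i\rangle\langle x_t,v_j\rangle\quad\text{otherwise}. \tag{9}$$

Each summand has mean $Z_{ij}$ and is a product of two sub-Gaussian variables. Its sub-exponential norm is at most $C\sqrt\ell\,\beta_j$ in the first case and $C\sqrt\ell\,\alpha_i$ in the second. For a large absolute constant $C_0$, Bernstein's inequality [21, Section 2.8] shows that the error exceeds $\delta/2$ with probability at most $2n^{-4}$. Some choice of the $x_t$ therefore makes all errors at most $\delta/2$.

Every inner product in (9) has absolute value at most $\sqrt n$. Round each toward zero to a multiple of $\delta/(4\sqrt n)$. This changes each estimate by at most $\delta/2$.

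The rounded estimates are determined by a list of records. An active row $i$ contributes $d_i$ records, the $t$-th of which holds the label of the row and the rounded values of $\langle x_t,u_i\rangle$ and $\langle x_t,\Sigma u_i\rangle$. Active columns contribute records in the same way. The list also determines the integers $d_i,d'_j$, and hence the case used in (9).

Each record has at most $n^C$ possible values, and there are at most $C\ell\delta^{-2}\log n$ records. Counting the lists proves the lemma. ∎

**Lemma 5.** *Let $p\in(0,1]$, $\varepsilon\in(0,1/2]$ and $\ell=c\varepsilon^4p/\log^3n$, where $c$ is a sufficiently small absolute constant. A Bernoulli($p$) mask is $(p,\ell,\varepsilon)$-isometric with probability at least $1-1/n$.*

*Proof.* Put $\eta=\varepsilon/10$ and $\theta=1+\eta$. A nonzero matrix has coherence at least $1/n$, so we may assume $\ell\ge1/n$. For small $c$ this implies $\eta,p\ge1/n$.

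Let $\tau$ range over the integer powers of $\theta$ in $[n^{-2},\sqrt\ell]$. There are at most $5\eta^{-1}\log n$ of them. For each $\tau$, take the set $\mathcal N_\tau$ of Lemma 4 with $\delta=\eta\tau/2$. Let $\mathcal T_\tau$ consist of the sets

$$\{(i,j):|\widetilde Z_{ij}|>\tau+\delta\},\qquad \widetilde Z\in\mathcal N_\tau.$$

For a fixed set $T$ and $x>0$, Bernstein's inequality gives

$$\big||\Omega\cap T|-p|T|\big|\le\eta p|T|+2x/\eta \tag{10}$$

with probability at least $1-2e^{-x}$. Take

$$x=x_\tau=\log|\mathcal N_\tau|+5\log n\le\frac{C\ell\log^2n}{\eta^2\tau^2}.$$

By a union bound, (10) holds for all $\tau$ and all $T\in\mathcal T_\tau$ with probability at least $1-1/n$. Fix such a mask.

Let $\|Z\|_F=1$ and $\operatorname{coh}(Z)\le\ell$. By (8), all entries of $Z$ have absolute value at most $\sqrt\ell$. For each $\tau$ there is a set $T_\tau\in\mathcal T_\tau$ with

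$$\{|Z_{ij}|>\theta\tau\}\subseteq T_\tau\subseteq\{|Z_{ij}|>\tau\}.$$

Put $w_\tau=\tau^2-(\tau/\theta)^2\le2\eta\tau^2$, and let $f_{ij}$ be the sum of the $w_\tau$ over those $\tau$ with $(i,j)\in T_\tau$. The weights telescope, and the omitted powers below $n^{-2}$ have total weight at most $n^{-4}$. Hence

$$\theta^{-4}Z_{ij}^2-n^{-4}\le f_{ij}\le Z_{ij}^2. \tag{11}$$

In particular, $1-5\eta\le\sum_{i,j}f_{ij}\le1$. Multiplying (10) by $w_\tau$ and summing over $\tau$, we obtain

$$\Big|\sum_{(i,j)\in\Omega}f_{ij}-p\sum_{i,j}f_{ij}\Big|\le\eta p+\frac{C\ell\log^3n}{\eta^3}\le2\eta p,$$

provided $c$ is small enough. Since $n^{-2}\le\eta p$, (11) now yields

$$(1-7\eta)p\le\|\mathcal P_\Omega Z\|_F^2\le\theta^4(1+3\eta)p\le(1+10\eta)p.\qquad∎$$

Combining Lemmas 3 and 5 proves the following theorem.

**Theorem 3.** *Let $\Omega$ be a Bernoulli($p$) mask and let $\varepsilon\in(0,1/2]$. With probability at least $1-1/n$,*

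$$\left|\frac{\lambda_*}{\Phi_p}-1\right|\le6\varepsilon+\frac{C\log^3n}{\varepsilon^6p}\cdot\frac{\nu^2}{g^2}$$

*holds simultaneously for every $M$ with $B\ne0$ and every $a>0$.*

The matrix $M$ may have any rank and may depend on $\Omega$. For fixed $p$, the inequality $\nu\le g$ and the left side of (7) show that $\Phi_p$ determines $\lambda_*$ within a factor $O(\log^3n)$. If in addition $\nu=o(g/\log^{3/2}n)$, then $\lambda_*/\Phi_p\to1$ in probability.

## 4 Lower bounds for certifying the critical parameter

In this section $m=n$, the numbers $a>0$ and $p\in(0,1)$ are fixed, and constants may depend on them. Both lower bounds rest on one observation. If $X$ has rank one and $\Gamma(X)>0$, then $P(X)<1$, so $\lambda_*>\Gamma(X)$.

We first show, without any complexity assumption, that the term $h\nu^2/g^2$ in Theorem 2 has the right order for $\sqrt n\lesssim h\lesssim n$.

**Theorem 4.** *Let $n$ be large, and let $t,k$ be positive integers such that $t$ divides $k$ and $\sqrt n\le k\le n$. There are a mask $\Omega$ and a rank-one matrix $M$ with*

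$$\|\mathbf 1_\Omega-pJ\|\le Ck,\qquad\frac{\nu^2}{g^2}=\frac1t,\qquad\frac{\lambda_*}{\Phi_p}\ge c\,\frac kt.$$

*Proof.* Start with a mask satisfying $\|\mathbf 1_\Omega-pJ\|\le C\sqrt n$. Replace its upper left $k\times k$ corner by a block diagonal pattern of $k/t$ fully observed $t\times t$ blocks. The change has spectral norm at most $k$.

Let $M$ equal one on the whole corner and zero elsewhere. Then $B$ consists of $k/t$ diagonal blocks of ones, so $g=t$ and $\nu^2=t$. We have $\lambda_*>\Gamma(M)=kt$, whereas $\Phi_p\le t^2(1/p+2/a)$. ∎

A bound using other features of the mask might still do better than (7). We exclude a polynomial improvement by any efficient method under the following standard assumption; see, for example, [22].

**Planted clique conjecture.** Fix $\pi\in(0,1)$ and $\delta\in(0,1/2)$. Consider the random graph $G(n,\pi)$, and the same graph with a clique added on a uniformly random set of $\lceil n^{1/2-\delta}\rceil$ vertices. For every randomized polynomial-time test, the difference between its acceptance probabilities on these two graphs tends to zero.

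Write $\lambda_*(\Omega)$ for the critical parameter when $M=I_n$. A *certificate* is a polynomial-time algorithm that returns a number $\Lambda(\Omega)\ge\lambda_*(\Omega)$ on every mask $\Omega$. Upward rounding of (1), or of the right side of (7), gives examples.

**Theorem 5.** *Fix $a>0$ and a rational $p\in(0,1)$. Let $M=I_n$, and let $\Omega$ be a Bernoulli($p$) mask. Each inequality below holds with probability tending to one.*

*(1) $c\log n\le\lambda_*(\Omega)\le C\log^3n$, whereas $cn\le\bar\lambda\le Cn$.*

*(2) There is a certificate with $\Lambda(\Omega)\le C\sqrt n$.*

*(3) Assume the planted clique conjecture for $\pi=(1-p)^2$. Then every certificate satisfies $\Lambda(\Omega)\ge n^{1/2-\delta}$, for every fixed $\delta\in(0,1/2)$.*

*Proof.* Let $D=\{i:(i,i)\in\Omega\}$. Suppose that $S\subseteq[n]$ and that no off-diagonal entry of $S\times S$ is observed. Testing (2) with $X=\mathbf 1_S\mathbf 1_S^T$ gives

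$$\lambda_*(\Omega)\ge\Gamma(X)=|S\cap D|. \tag{12}$$

(1) With probability tending to one, $|D|=(1+o(1))pn$. Then $g=\nu=1$ and $\|b\|_2^2=\gamma^2=|D|$. This gives the estimate for $\bar\lambda$, and Theorem 3 gives the upper bound on $\lambda_*$.

Join $i$ and $j$ when neither $(i,j)$ nor $(j,i)$ is observed. The resulting graph has law $G(n,(1-p)^2)$ and is independent of $D$. With probability tending to one, it has a clique of size at least $c\log n$ inside $D$. Now apply (12).

(2) Return an upward rounding of $(4+64h/p)(1/p+2/a)$, where $h>0$ overestimates $\|\mathbf 1_\Omega-pJ\|$ by at most one. This is valid by (7) and Lemma 1, and it is trivially valid when $D$ is empty. On the random mask, $h=O(\sqrt n)$.

(3) Given a graph $G$ on $[n]$, construct a mask by the following independent choices.

- Observe each diagonal entry with probability $p$.
- If $\{i,j\}$ is an edge, observe neither $(i,j)$ nor $(j,i)$.
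- Otherwise, draw the indicators of $(i,j)$ and $(j,i)$ as two independent Bernoulli($p$) variables conditioned on not both being zero.

If $G$ has law $G(n,(1-p)^2)$, the result is exactly a Bernoulli($p$) mask.

Now suppose that $G$ contains a planted clique $S$ of size $k=\lceil n^{1/2-\delta/2}\rceil$. With probability tending to one, $|S\cap D|\ge pk/2$. By (12) and the validity of the certificate,

$$\Lambda(\Omega)\ge pk/2\ge n^{1/2-\delta}.$$

Thus the polynomial-time test that accepts when $\Lambda(\Omega)\ge n^{1/2-\delta}$ accepts the planted graph with probability $1-o(1)$. By the conjecture, it also accepts $G(n,(1-p)^2)$ with probability $1-o(1)$. ∎

Parts (1) and (3) also rule out approximation. Under the conjecture, for any fixed $\delta>0$, no polynomial-time algorithm returns a value between $\lambda_*$ and $n^{1/2-\delta}\lambda_*$ on all matrix completion instances with entries in $\{0,1\}$.

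## 5 Application to random low-rank matrices

The test matrices in [1, Section 5.1] are products of Gaussian factors. Under Bernoulli sampling, Theorem 3 gives their critical parameter to first order.

**Corollary 1.** *Fix $a>0$ and $p\in(0,1]$. Let $M=M_1M_2$, where $M_1\in\mathbb R^{n\times r}$ and $M_2\in\mathbb R^{r\times n}$ have independent standard Gaussian entries and $1\le r=o(n/\log^3n)$. Let $\Omega$ be an independent Bernoulli($p$) mask. Then, in probability,*

$$\lambda_*=(1+o(1))\,pn^2,\qquad\bar\lambda\ge(1-o(1))\,r\lambda_*.$$

*Proof.* All estimates below hold with probability tending to one. The singular values of $M_1$ and $M_2$ are $(1+o(1))\sqrt n$ [21, Section 4.6], so the nonzero singular values of $M$ are $(1+o(1))n$.

The rows of $M_1$ and the columns of $M_2$ have squared norms $O(r+\log n)$. Hence every row, column and entry of $M$ has norm at most $L$, where $L^2=O(n(r+\log n))$.

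Conditionally on $M$, the matrix Bernstein inequality [21, Section 5.4] gives

$$\|B-pM\|=O(L\log n)=o(n).$$

Thus $g=(1+o(1))pn$, and $\nu\le L$ gives $\nu^2\log^3n/g^2\to0$. Theorem 3 and Lemma 1 yield $\lambda_*=(1+o(1))pn^2$.

Conditionally on $M$, the variable $\|b\|_2^2$ has mean $p\|M\|_F^2=(1+o(1))prn^2$ and variance at most $L^2\|M\|_F^2$. Chebyshev's inequality and $\bar\lambda\ge\|b\|_2^2$ give the second assertion. ∎

The formula $\Phi_p$ has an interpretation in terms of ISVTA. With step size $\mu$, the iterate following zero minimizes $\|X-\mu B\|_F^2+\lambda\mu P(X)$, with ties resolved in favour of zero [1]. It vanishes exactly when

$$2g\sigma-\sigma^2/\mu\le\lambda\rho_a(\sigma)\quad\text{for all }\sigma>0.$$

By (4), zero is a fixed point if and only if $\lambda\ge\Phi(\mu g^2,g)$.

In the setting of Corollary 1, the step $\mu=1/p$ therefore makes the fixed-point threshold asymptotically equal to $\lambda_*$. For a fixed step $\mu<1$, the range covered by the convergence analysis in [1], the threshold is only $(\mu p+o(1))\lambda_*$. Between this value and $\lambda_*$, ISVTA started at zero stays there, although zero is not optimal.

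## 6 Conclusions

In terms of the norms used in [1], the best replacement for $\bar\lambda$ is given by $\Phi$. Under Bernoulli sampling at a fixed ratio $p$, the critical parameter is $\Phi(g^2/p,g)$ within a factor $O(\log^3n)$. This value is asymptotically exact when $\nu=o(g/\log^{3/2}n)$. On such masks, a polynomial-time bound valid for all masks can come within $O(\sqrt n)$ of the truth, and the exponent $1/2$ is optimal under the planted clique conjecture.

The power of the logarithm in Theorem 3 is determined only to lie between $1$ and $3$. The computational lower bound is proved for the identity matrix at a fixed sampling ratio. We do not know whether the same barrier holds for independent Gaussian data.

## References

1. A. Cui, J. Peng, H. Li, C. Zhang and Y. Yu, Affine matrix rank minimization problem via non-convex fraction function penalty. arXiv:1611.07777 (2016)
2. E. J. Candès and B. Recht, Exact matrix completion via convex optimization. Foundations of Computational Mathematics, 9, 717–772 (2009)
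3. B. Recht, M. Fazel and P. A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. SIAM Review, 52, 471–501 (2010)
4. H. Li, Q. Zhang, A. Cui and J. Peng, Minimization of fraction function penalty in compressed sensing. IEEE Transactions on Neural Networks and Learning Systems, 31 (2020)
5. A. Kamber and R. Parhi, On the loss landscape geometry of regularized deep matrix factorization: uniqueness and sharpness. arXiv:2603.27072 (2026)
6. S. Negahban and M. J. Wainwright, Restricted strong convexity and weighted matrix completion: optimal bounds with noise. Journal of Machine Learning Research, 13 (2012)
7. A. Golovnev, O. Regev and O. Weinstein, The minrank of random graphs. IEEE Transactions on Information Theory, 64 (2018)
8. N. Alon, I. Balla, L. Gishboliner, A. Mond and F. Mousset, The minrank of random graphs over arbitrary fields. Israel Journal of Mathematics, 235 (2020)
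9. N. Gillis and F. Glineur, Low-rank matrix approximation with weights or missing data is NP-hard. SIAM Journal on Matrix Analysis and Applications, 32 (2011)
10. M. Hardt, R. Meka, P. Raghavendra and B. Weitz, Computational limits for matrix completion. COLT (2014)
11. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, Uniform sampling for matrix approximation. ITCS (2015), arXiv:1408.5099
12. J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity. Journal of Computer and System Sciences, 65 (2002)
13. J. A. Kelner, J. Li, A. Liu, A. Sidford and K. Tian, Matrix completion in almost-verification time. FOCS (2023), arXiv:2308.03661
14. S. Bhojanapalli and P. Jain, Universal matrix completion. ICML (2014)
15. J. Chen and X. Li, Model-free nonconvex matrix completion: local minima analysis and applications in memory-efficient kernel PCA. Journal of Machine Learning Research, 20 (2019)
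16. S. Ben-David, N. Eiron and H. U. Simon, Limitations of learning via embeddings in Euclidean half spaces. Journal of Machine Learning Research, 3 (2002)
17. J. Bourgain, An improved estimate in the restricted isometry problem. Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 2116 (2014)
18. I. Haviv and O. Regev, The restricted isometry property of subsampled Fourier matrices. SODA (2016)
19. P. Koiran and A. Zouzias, Hidden cliques and the certification of the restricted isometry property. IEEE Transactions on Information Theory, 60 (2014)
20. T. Wang, Q. Berthet and Y. Plan, Average-case hardness of RIP certification. NIPS (2016)
21. R. Vershynin, High-Dimensional Probability. Cambridge University Press (2018)
22. M. Brennan, G. Bresler and W. Huleihel, Reducibility and computational lower bounds for problems with planted sparse structure. COLT (2018)
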